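# Piecewise Toeplitz Sensing Recovers Every Low Rank Matrix in Polynomial Time at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that one random piecewise Toeplitz operator with $M=\mathcal O(r(n_1+n_2))$ measurements allows every $n_1\times n_2$ matrix of rank $r$ to be recovered in polynomial time. There is no incoherence or statistical assumption on the matrix and no logarithmic factor, and the operator can be stored in $\mathcal O(M)$ words. Under arbitrary bounded noise, the decoder estimates the frequency response of the matrix to within a constant times the noise level, except on a fraction $\mathcal O(r(n_1+n_2)/M)$ of the frequencies. For $n_1\le n_2$ this fraction has the optimal order. Nuclear norm minimization cannot achieve such a result: for every piecewise Toeplitz operator, it needs of the order of $n_1n_2$ measurements to recover all matrices of rank two. The proof rests on an averaged restricted isometry property, which these operators satisfy even though they violate the usual one.

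## I. Introduction

Low rank matrix sensing asks for a matrix $X\in\mathbb R^{n_1\times n_2}$ of rank at most $r$, given
$$y=\mathcal A(X)+\xi\in\mathbb R^M,\qquad \|\xi\|\le\eta, \tag{1}$$
with $\mathcal A$ linear. An unstructured random operator with $M=\mathcal O(r(n_1+n_2))$ has the rank restricted isometry property (RIP), and nuclear norm minimization then recovers all such matrices [2], [3].

To save memory, Li, Rojas, Chatterjee and Hjalmarsson [1] introduced piecewise Toeplitz operators, which multiply each column of $X$ by its own Toeplitz matrix and add the results. The same operator is imposed by the experiment when a system with $n_2$ inputs and impulse responses of length $n_1$ is identified from a single output record.

The theorem of [1] concerns uniqueness for a fixed matrix obeying a statistical model, from $\mathcal O(r^2(n_1+n_2)\log(n_1n_2))$ measurements. Efficient recovery is supported there by simulations. This leaves open whether the operator can replace an unstructured one: can *all* rank $r$ matrices be recovered *efficiently* from the *optimal* number of measurements?

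Theorem 1 answers yes. Theorem 2 shows that the usual route is closed, since both the RIP and nuclear norm minimization fail for $M\ll n_1n_2$.

The idea is to use the shift invariance that causes this failure. Filtering $y$ produces measurements of a filtered copy of $X$, whose rows lie in the row space of $X$. One record therefore gives an $n_1$-dimensional family of sensing problems with a common row space. On the matrices with any prescribed row space, the operator fails to be a near isometry in only $\mathcal O(n_1r(n_1+n_2)/M)$ directions. Most of the family avoids these directions, and a determinant over the whole family serves as a potential that can always be decreased.

Section II introduces the model, the averaged RIP and the decoder. Section III proves the main result, and Section IV gives the lower bounds. Section V concludes. The probabilistic estimate is in the Appendix.

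### A. Relations to Previous Works

The closest guarantees come from blind deconvolution with a short filter, which is the case $r=1$ up to boundary terms. Ahmed, Recht and Romberg [4] recover a fixed matrix from $\mathcal O((n_1+\mu^2n_2)\log^3M)$ measurements. Here $\mu^2\in[1,n_1]$ is the spectral coherence of the filter, so the bound gives no compression in the worst case. Coherence and logarithmic factors also appear for gradient methods [5], for demixing with independent encoders [6], and for the rank $r$ multiplexer of [7]. The recent paper [8] notes that the existing near isometry analysis over all rank two matrices asks for about $n_1(n_1+n_2)$ samples.

Krahmer and Stöger [9] prove ill conditioning for a specially constructed filter subspace. Forbes and Shpilka [10] decode algebraically at the optimal rate, using designed measurements and exact data. I know of no published efficient decoder for random piecewise Toeplitz operators that covers all rank $r$ matrices when $M\ll n_1n_2$.

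Several ingredients have precedents:

- Prefiltering the data is classical in system identification [11], and our filters play the part of the Welch–Berlekamp error locator [12].
- The benefit of many measurement vectors with a common structure is known from joint sparse recovery [13].
- The potential is related to the log-det heuristic [14] and to empirical Bayes rank minimization [15].
- Relaxing the rank by a constant factor appears in [16], and storing sketches through limited independence in [17].

The contributions here are the averaged RIP for these operators, a decoder that converges globally under it, and lower bounds valid for every piecewise Toeplitz operator.

## II. Piecewise Toeplitz Sensing and Prefiltering

### A. Problem Formulation

Put $N=M+n_1-1$, and let the *generator* $W\in\mathbb R^{N\times n_2}$ have rows $w_0,\dots,w_{N-1}$. For a matrix $L$ with rows $L_0,\dots,L_{D-1}\in\mathbb R^{n_2}$, define
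$$\mathcal A_D(L)_s=\frac1{\sqrt M}\sum_{i=0}^{D-1}\langle w_{s-i},L_i\rangle,\qquad s=D-1,\dots,N-1 .$$
The operators $\mathcal A=\mathcal A_{n_1}$ are exactly the piecewise Toeplitz operators of [1]. We write
$$\nu=r(n_1+n_2)/M .$$

For a filter $h$ of length $d$, let $h*L$ be the matrix with $D+d-1$ rows obtained by convolving each column of $L$ with $h$. Its rows lie in the row space of $L$, and
$$\mathcal A_{D+d-1}(h*L)_s=\sum_{i=0}^{d-1}h_i\,\mathcal A_D(L)_{s-i}. \tag{2}$$

For a finite sequence $z$, let $T(z)$ be the Toeplitz matrix with $n_1$ columns given by $(T(z)h)_s=\sum_ih_iz_{s-i}$, for those $s$ at which all terms are defined. Then $\|T(z)\|_F^2\le n_1\|z\|^2$. With $\mathcal B=\mathcal A_{2n_1-1}$, $Y=T(y)$ and $\Xi=T(\xi)$, (1) and (2) give
$$Yh=\mathcal B(h*X)+\Xi h\quad(h\in\mathbb R^{n_1}),\qquad \|\Xi\|_F^2\le n_1\eta^2. \tag{3}$$

The *frequency response* of $L$ is $\widehat L(\omega)=\sum_sL_se^{-\mathrm is\omega}$. Integrals over $\omega$, and the measure $|\Omega|$ of a set of frequencies, are normalized so that the circle has measure one. Thus $\int\|\widehat L\|^2=\|L\|_F^2$.

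### B. Averaged Restricted Isometry

Let $\|\cdot\|_{(j)}$ be the Ky Fan norm, the sum of the $j$ largest singular values.

**Definition 1 (Averaged RIP).** For a linear operator $\mathcal L$ on $\mathbb R^{D\times n_2}$ and $V\in\mathbb R^{n_2\times k}$, put $\mathcal L_V(Z)=\mathcal L(ZV^T)$. For $j\le D$, define
$$\delta_{k,j}(\mathcal L)=\frac1j\max_{V^TV=I_k}\|\mathcal L_V^*\mathcal L_V-I\|_{(j)} .$$

The usual RIP constant is $\delta_{k,1}$.

**Proposition 1 (Few Bad Directions).** *Suppose $\delta_{k,j}(\mathcal L)\le1/2$.*

*(a) Among the matrices with rows in a given space of dimension at most $k$, there is a subspace of codimension at most $j$ on which $\|L\|_F^2\le2\|\mathcal L(L)\|^2$.*

*(b) If $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta\le k$, then the operator $f\mapsto\mathcal L((\mathcal L^*f)\Theta)$ is at most $2I+\Lambda$, for some $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le j$. In particular, at most $j$ of its eigenvalues exceed $3$.*

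*Proof.* Fewer than $j$ eigenvalues of $\mathcal L_V^*\mathcal L_V$ lie outside $[1/2,3/2]$, and their distances from $1$ sum to at most $j/2$. This gives (a). It also gives (b) for $\Theta=VV^T$, where the operator is $\mathcal L_V\mathcal L_V^*$, and hence for projectors of smaller rank. A general $\Theta$ is a convex combination of projectors of rank at most $k$. ∎

### C. The Decoder

The decoder receives $W$, $y$, $r$ and $\eta>0$. With a constant $C_0\ge1$ fixed in the proof of Theorem 1, set
$$k=1000r,\qquad j=\lceil C_0\nu n_1\rceil,\qquad q=1000j,\qquad t_0=n_1\eta^2/j .$$
For $A\succeq0$, let $\operatorname{df}(A)=\operatorname{tr}A(I+A)^{-1}$, a soft count of its large eigenvalues. Write $\mathcal K(\Theta)f=\mathcal B((\mathcal B^*f)\Theta)$. The map $\mathcal K$ is linear and order preserving.

The state is an $n_2\times n_2$ matrix $\Sigma\succeq0$, initially zero. It determines
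$$\Gamma=I+\Sigma,\qquad K=I+\mathcal K(\Sigma),\qquad G=Y^TK^{-1}Y,$$
$$t=\min\{t'\ge t_0:\ \operatorname{df}(G/t')\le q\}.$$
The number $h^TGh$ is the cost of a ridge regression fit to the filtered data $Yh$, with prior covariance $\Sigma$ on the rows.

**Loop.** Repeatedly apply the first applicable rule.

1. *Shrink.* If $\operatorname{df}(\Sigma)>k$, replace $\Sigma$ by $\Sigma/2$.
2. *Stop.* If $t=t_0$, go to the output stage.
3. *Grow.* Form $F=K^{-1}Y(G+tI)^{-1/2}$ and $S=\sum_f(\mathcal B^*f)^T(\mathcal B^*f)$, summed over the columns $f$ of $F$. Let $\Pi$ project onto $r$ leading eigenvectors of $\Gamma^{1/2}S\Gamma^{1/2}$. Add $\Delta=\Gamma^{1/2}\Pi\Gamma^{1/2}$ to $\Sigma$.

**Output.** Let $V_\Sigma$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $1$. Let $\mathcal Ph$ be the minimum norm minimizer of $\|Yh-\mathcal B(P)\|$ over matrices $P$ with rows in $V_\Sigma$. It is linear in $h$.

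Let $Q$ project onto the orthogonal complement of $3q$ leading right singular vectors of $Y-\mathcal B\mathcal P$. For the standard basis $e_i$ of $\mathbb R^{n_1}$, put $h_i=Qe_i$ and $P_i=\mathcal Ph_i$. The decoder returns two estimates.

- The matrix $X^\sharp$ minimizes $\sum_i\|h_i*X'-P_i\|_F^2$ over $X'\in\mathbb R^{n_1\times n_2}$.
- The frequency response $\widetilde X(\omega)$ is the median of the $n_1$ vectors $\widehat P_i(\omega)/\widehat h_i(\omega)$.

The median is the first of these vectors that minimizes the radius of a ball around it containing more than half of them. A quotient with zero denominator is read as zero.

**Remark.** A pass takes $\mathcal O(M^2n_1n_2)$ arithmetic operations and a few symmetric eigendecompositions, which are counted as exact primitives. Finding $t$ is one of them. If $G$ has eigenvalues $\lambda_i$ and $a_i=\sqrt{\lambda_i}$, then $t$ is the larger of $t_0$ and $\lambda_{\max}(aa^T/q-\operatorname{diag}(\lambda_i))$.

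## III. Main Result and Proof

Two facts about trigonometric polynomials are needed first.

**Proposition 2 (Sampling and Extrapolation).**

*(a) Let $E$ have at most $2d+1$ rows, and let $\Phi$ be the symmetric $d\times d$ matrix with $h^T\Phi h=\|h*E\|_F^2$. On any grid $\omega_l=\theta+2\pi l/d$, $0\le l<d$, the $i$th largest value of $\|\widehat E\|^2$ is at most $3\lambda_i(\Phi)$, where eigenvalues are in decreasing order.*

*(b) If $E$ has at most $D$ rows and $|\Omega|\le\mu$ with $0<\mu\le1/8$, then*
$$\|E\|_F^2\le2e^{16\pi D\mu}\int_{\Omega^c}\|\widehat E\|^2 .$$

*Proof.* (a) The matrix $h*E$ has at most $3d$ rows. Parseval's identity on the $3d$-point grid containing the $\omega_l$ gives, for complex $h$,
$$h^*\Phi h\ge\frac1{3d}\sum_l|\widehat h(\omega_l)|^2\|\widehat E(\omega_l)\|^2 .$$
The map $h\mapsto d^{-1/2}(\widehat h(\omega_l))_l$ is unitary, so the claim follows from monotonicity of eigenvalues.

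(b) We use the Remez inequality [18, Theorem 5.1.2]. It states that a real trigonometric polynomial of degree at most $D$, bounded by $1$ in modulus outside a set of length $s\le\pi/2$, is bounded by $e^{4Ds}$.

Put $f=\|\widehat E\|^2$ and $J=\int_{\Omega^c}f$. Markov's inequality gives $f\le J/\mu$ outside a set of length $4\pi\mu$. Hence $\max f\le e^{16\pi D\mu}J/\mu$. Finally, $\int f\le J+\mu\max f$. ∎

The next three propositions are deterministic. They assume (1), $\operatorname{rank}X\le r$, $3k\le n_2$, $49q\le n_1/8$, and
$$\delta_{3k,j}(\mathcal A_{2n_1-1})\le\tfrac12,\qquad \delta_{3k,j}(\mathcal A_{3n_1-2})\le\tfrac12 . \tag{4}$$

**Proposition 3 (Stability at Most Frequencies).** *If $E\in\mathbb R^{(2n_1-1)\times n_2}$ has rank at most $3k$, there is a set $\Omega_E$ of measure $j/n_1$ such that*
$$\int_{\Omega_E^c}\|\widehat E\|^2\le6\|\mathcal B(E)\|^2 .$$

*Proof.* By (2), $\mathcal A_{3n_1-2}(h*E)=T(\mathcal B(E))h$. Proposition 1(a) therefore gives $\|h*E\|_F^2\le2\|T(\mathcal B(E))h\|^2$ on a subspace of filters of codimension at most $j$. Let $\Phi$ be as in Proposition 2(a), with $d=n_1$. Taking the trace over that subspace,
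$$\sum_{i>j}\lambda_i(\Phi)\le2n_1\|\mathcal B(E)\|^2 .$$

The grids with $0\le\theta<2\pi/n_1$ partition the circle. From each grid, put into $\Omega_E$ the $j$ points where $\|\widehat E\|$ is largest, breaking ties by index. Apply Proposition 2(a) to the remaining points and average over $\theta$. ∎

**Proposition 4 (Alignment).** *Suppose $\operatorname{df}(\Sigma)\le k$. Then $\dim V_\Sigma\le2k$, and there is a subspace $\mathcal H\subset\mathbb R^{n_1}$ of codimension at most $2j$ on which*
$$\|(Y-\mathcal B\mathcal P)h\|^2\le4h^TGh, \tag{5}$$
$$\|(h*X)\Gamma^{-1/2}\|_F^2\le18\left(h^TGh+\|\Xi h\|^2\right). \tag{6}$$

*Proof.* Split $\Sigma=\Sigma_++\Sigma_-$ according to whether an eigenvalue is at least $1$ or below $1$. The hypothesis gives $\operatorname{rank}\Sigma_+\le2k$ and $\operatorname{tr}\Sigma_-\le2k$.

Put $f=K^{-1}Yh$ and $Z=(\mathcal B^*f)\Sigma^{1/2}$. Both are linear in $h$, and
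$$Yh=f+\mathcal B(Z\Sigma_+^{1/2})+\mathcal B(Z\Sigma_-^{1/2}),\qquad h^TGh=\|f\|^2+\|Z\|_F^2 .$$
By Proposition 1(b), the map $Z\mapsto\mathcal B(Z\Sigma_-^{1/2})$ has at most $j$ singular values above $\sqrt3$. After at most $j$ linear conditions on $h$, therefore,
$$\|Yh-\mathcal B(Z\Sigma_+^{1/2})\|\le\|f\|+\sqrt3\|Z\|_F\le2\sqrt{h^TGh}.$$
This proves (5).

The matrix $L=h*X-Z\Sigma_+^{1/2}$ is also linear in $h$, and its rows lie in a fixed space of dimension at most $r+2k$. After at most $j$ further conditions, Proposition 1(a) and (3) give
$$\|L\|_F\le\sqrt2\left(2\sqrt{h^TGh}+\|\Xi h\|\right).$$
Both $\Gamma^{-1/2}$ and $\Sigma_+^{1/2}\Gamma^{-1/2}$ are contractions, so $\|(h*X)\Gamma^{-1/2}\|_F\le\|L\|_F+\|Z\|_F$. Now (6) follows from Cauchy–Schwarz, because $(2\sqrt2+1)^2+2<18$. ∎

**Remark.** The subspace $\mathcal H$ depends on the unknown $X$. The decoder never has to find it, since removing $2j$ dimensions has little effect on the traces of size $q$ used below.

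**Proposition 5 (Descent).** *The loop stops after at most $200\,(1+\log(1+\|y\|^2/\eta^2))$ updates.*

*Proof.* Consider the nonnegative potential
$$\Psi(\Sigma)=\min_{t'\ge t_0}\left\{\frac1q\log\det\Big(I+\frac G{t'}\Big)+\log\frac{t'}{t_0}\right\}+\frac4k\log\det\Gamma .$$
The derivative of the expression in braces with respect to $\log t'$ is $1-\operatorname{df}(G/t')/q$. Hence the minimum is attained at the decoder's $t$.

At $\Sigma=0$ we have $\operatorname{tr}G\le n_1\|y\|^2$. The choice $t'=t_0+n_1\|y\|^2/j$ then gives $\Psi(0)\le1+\log(1+\|y\|^2/\eta^2)$.

It suffices to show that each update lowers $\Psi$ by at least $1/200$. Write $K_{\rm new}$ and $G_{\rm new}$ for the updated matrices. We bound the new minimum by its value at the old $t$.

(1) *A shrink step.* Here $K_{\rm new}\succeq K/2$, so $G_{\rm new}\preceq2G$. The first term of $\Psi$ rises by at most $\operatorname{df}(G/t)/q\le1$. If $\sigma_i$ are the eigenvalues of $\Sigma$, then $\log\det\Gamma$ falls by
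$$-\sum_i\log\Big(1-\frac{\sigma_i}{2(1+\sigma_i)}\Big)\ge\frac{\operatorname{df}(\Sigma)}2>\frac k2 .$$
Thus $\Psi$ falls by at least $1$.

(2) *A grow step: the direction is useful.* Now $\operatorname{df}(\Sigma)\le k$ and $\operatorname{df}(G/t)=q$. Put $R=(G+tI)^{-1/2}$. Then
$$F^TF\preceq F^TKF=RGR\preceq I,\qquad\operatorname{tr}(RGR)=q,\qquad\|\Xi R\|_F^2\le j. \tag{7}$$

Take $\mathcal H$ from Proposition 4 and an orthonormal basis $g_i$ of $R^{-1}\mathcal H$. Put $u_i=Rg_i\in\mathcal H$ and $f_i=Fg_i=K^{-1}Yu_i$. By (3) and (7),
$$q-2j\le\sum_iu_i^TGu_i=\sum_i\langle\Xi u_i,f_i\rangle+\sum_i\langle u_i*X,\mathcal B^*f_i\rangle. \tag{8}$$
The first sum on the right is at most $\sqrt{jq}$.

Let $\Pi_0$ project onto the row space of $X\Gamma^{-1/2}$. The terms of the second sum equal
$$\big\langle(u_i*X)\Gamma^{-1/2},\ (\mathcal B^*f_i)\Gamma^{1/2}\Pi_0\big\rangle .$$
By (6) and (7), the squared norms of the left factors sum to at most $18(q+j)$. Orthonormality of the $g_i$ gives $\sum_i(\mathcal B^*f_i)^T(\mathcal B^*f_i)\preceq S$. Since $\Pi_0$ has rank at most $r$, the squared norms of the right factors sum to at most
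$$a:=\operatorname{tr}(\Pi\Gamma^{1/2}S\Gamma^{1/2})=\operatorname{tr}(F^T\mathcal K(\Delta)F).$$
With $q=1000j$, inequality (8) yields
$$a\ge\frac{(q-2j-\sqrt{jq})^2}{18(q+j)}\ge\frac q{20}. \tag{9}$$

(3) *A grow step: the full step realizes the gain.* Write $\Gamma^{1/2}=\Sigma^{1/2}+O$, where $0\preceq O\preceq I$. Then $\Delta\preceq2\Sigma+2O\Pi O$. Proposition 1(b), applied to $O\Pi O$, gives $\mathcal K(\Delta)\preceq4K+2\Lambda$ with $\operatorname{tr}\Lambda\le j$. Since $K\succeq I$, the matrix $H=K^{-1/2}\mathcal K(\Delta)K^{-1/2}$ satisfies
$$\operatorname{tr}(H-4I)_+\le2j .$$

For $x\ge0$ we have $x/(1+x)\ge(x-(x-4)_+)/5$. Also $K^{1/2}F$ is a contraction, by (7). Using (9),
$$\operatorname{tr}R(G-G_{\rm new})R=\operatorname{tr}F^TK^{1/2}H(I+H)^{-1}K^{1/2}F\ge\frac{a-2j}5\ge0.0096\,q .$$
By concavity of $\log\det$, the first term of $\Psi$ falls by at least $0.0096$.

The new $\Gamma$ is $\Gamma^{1/2}(I+\Pi)\Gamma^{1/2}$, so the second term rises by $4r(\log2)/k<0.003$. The net decrease exceeds $1/200$. ∎

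We can now prove the main result. *Condition 1*, stated in the Appendix, covers Gaussian generators, the bounded generators of [1], and $M$-wise independent signs.

**Theorem 1 (Main Result).** *Let $W$ satisfy Condition 1 with parameter $\kappa$. There is a constant $C$, depending only on $\kappa$, with the following property. Suppose*
$$8C\,r(n_1+n_2)\le M\le n_1n_2 .$$
*With probability at least $1-e^{-r(n_1+n_2)}$, the following hold simultaneously for all $X$ of rank at most $r$, all $\eta>0$, and all $y$ with $\|y-\mathcal A(X)\|\le\eta$.*

*(a) The decoder stops after at most $200\,(1+\log(1+\|y\|^2/\eta^2))$ updates.*

*(b) There is a set $\Omega$ with $|\Omega|\le C\nu$ such that*
$$\int_{\Omega^c}\|\widetilde X(\omega)-\widehat X(\omega)\|^2\le10^7\eta^2 .$$

*(c) $\|X^\sharp-X\|_F\le e^{C\nu n_1}\eta$.*

*In particular, from exact data, every matrix of rank at most $r$ is recovered to any accuracy $\varepsilon$ in $\mathcal O(n_1+\log(2+\|y\|/\varepsilon))$ updates.*

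*Proof.* Since $M\le n_1n_2$, we have $\nu\min(n_1,n_2)\ge r\ge1$. Hence $j\le2C_0\nu n_1$. Once $C_0$ is fixed, a large enough $C$ ensures $3k\le n_2$ and $49q/n_1\le C\nu\le1/8$.

Apply Proposition 6 of the Appendix with rank parameter $3k$ and $D\in\{2n_1-1,\,3n_1-2\}$. In both cases
$$6000\,r(n_1+n_2)\le p\le18000\,r(n_1+n_2),\qquad m\ge M-2n_1\ge3M/4 .$$
Its hypotheses hold if first $C_0$ and then $C$ are chosen large enough. Passing from its normalization to that of $\mathcal A_D$ adds at most $1-m/M\le1/4$ to $\delta_{3k,j}$. So (4) holds with the stated probability. The rest of the proof is deterministic, and (a) is Proposition 5.

(1) *The residuals.* At termination, $\operatorname{df}(\Sigma)\le k$ and $\operatorname{df}(G/t_0)\le q$. Thus at most $2q$ eigenvalues of $G$ exceed $t_0$, and the others sum to at most $2qt_0$. Intersect the eigenspace of the latter with $\mathcal H$. The resulting subspace has codimension at most $3q$. Taking the trace of (5) over it, and using the definition of $Q$, gives
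$$\|(Y-\mathcal B\mathcal P)Q\|_F^2\le8qt_0=8000\,n_1\eta^2 .$$
The matrices $E_i=h_i*X-P_i$ have rank at most $3k$. By (3),
$$\sum_i\|\mathcal B(E_i)\|^2=\|(Y-\mathcal B\mathcal P-\Xi)Q\|_F^2\le10^4n_1\eta^2. \tag{10}$$

(2) *The exceptional set.* Let $\Omega_i=\Omega_{E_i}\cup\{|\widehat h_i|<1/2\}$. We have $|\widehat e_i|=1$ and $\sum_i\|h_i-e_i\|^2=3q$, so Markov's inequality gives $\sum_i|\Omega_i|\le j+12q$. Let $\Omega$ consist of the frequencies that lie in more than $n_1/4$ of the $\Omega_i$. Then $|\Omega|\le49q/n_1\le C\nu$.

(3) *Proof of (b).* For $\omega\notin\Omega_i$, the $i$th quotient is within $2\|\widehat E_i(\omega)\|$ of $\widehat X(\omega)$. Put
$$\tau(\omega)^2=\frac4{n_1}\sum_{i:\ \omega\notin\Omega_i}\|\widehat E_i(\omega)\|^2 .$$
For $\omega\notin\Omega$, more than half of the quotients are within $2\tau(\omega)$ of $\widehat X(\omega)$. The ball defining the median therefore has radius at most $4\tau(\omega)$ and contains one of them. Hence $\|\widetilde X(\omega)-\widehat X(\omega)\|\le6\tau(\omega)$. Proposition 3 and (10) give $\int\tau^2\le24\cdot10^4\eta^2$, which proves (b).

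(4) *Proof of (c).* Propositions 2(b) and 3 give $\|E_i\|_F^2\le12e^{32\pi j}\|\mathcal B(E_i)\|^2$. Outside $\Omega$ we have $\sum_i|\widehat h_i|^2\ge3n_1/16$. Since least squares is an orthogonal projection,
$$\frac{3n_1}{16}\int_{\Omega^c}\|\widehat{X^\sharp}-\widehat X\|^2\le\sum_i\|h_i*(X^\sharp-X)\|_F^2\le\sum_i\|E_i\|_F^2 .$$
Use (10), and then Proposition 2(b) with $\mu=49q/n_1$. This gives $\|X^\sharp-X\|_F\le e^{\mathcal O(j)}\eta$, which is (c) after enlarging $C$.

For exact data, run the decoder with $\eta=\varepsilon e^{-C\nu n_1}$. ∎

**Remark.** 1) The order of $M$ is optimal for any linear operator, because the matrices of rank at most $r$ contain a subspace of dimension $r\max(n_1,n_2)$.

2) Take a uniformly random polynomial of degree less than $M$ over the smallest binary field with at least $Nn_2$ elements. One bit of each of its values gives $M$-wise independent signs. The operator then occupies $M$ words of $\mathcal O(\log(Mn_2))$ bits, compared with the $\mathcal O(Mn_2)$ numbers stored in [1].

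3) Outside $\Omega$, part (b) has the same order of error as unstructured Gaussian sensing. The exponential factor in (c) comes from extrapolation into exceptional frequencies. The next section shows that it cannot be avoided.

## IV. Lower Bounds

**Theorem 2 (Limits of Every Piecewise Toeplitz Operator).** *There is an absolute constant $c>0$ such that the following hold for $r\le n_1\le n_2$ and every generator $W\neq0$.*

*(a) Let $r\ge2$. If every $X$ of rank at most $r$ minimizes the nuclear norm among the matrices with the same measurements, then*
$$M\ge\max\{c,\ 1-2000/r\}\,n_1n_2 .$$

*(b) Let $r(n_1+n_2)\le M\le cn_1n_2$, and let $\beta$ be the maximum of $\|\mathcal A(X)\|/\|X\|_F$ over nonzero matrices of rank at most $r$. There is an $X$ of rank at most $r$ with $\|\mathcal A(X)\|\le\beta$ and*
$$\int_{\Omega^c}\|\widehat X\|^2\ge e^{c\nu n_1}\qquad\text{whenever }|\Omega|\le c\nu .$$

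*Proof.* (a) It suffices to find a nonzero complex $H$ with $\mathcal A(H)=0$ that is within $\|H\|_*/6$, in nuclear norm, of a matrix of rank at most $r/2$. Indeed, its real or imaginary part $H'$ has $\|H'\|_*\ge\|H\|_*/2$. The best rank $r$ approximation $X$ of $H'$ then satisfies
$$\|X-H'\|_*\le\|H'\|_*/3<\|X\|_*,$$
while $\mathcal A(X-H')=\mathcal A(X)$.

We take $H=u*P$, padded with zero rows if necessary, where $P\ne0$ and $\mathcal A_D(P)=0$. The filter $u$ is a modulated Fejér filter of length $2s-1\le n_1-D+1$:
$$|\widehat u(\omega_*+\omega)|=\Big(\frac{\sin(s\omega/2)}{s\sin(\omega/2)}\Big)^2 .$$
This function is at least $0.4$ for $|\omega|\le\pi/s$, and at most $\min\{1,\pi^2/(s\omega)^2\}$ for $|\omega|\le\pi$. By (2), $\mathcal A(H)=0$. Up to scaling and a unitary transformation, $H$ has rows $\widehat u(\omega_l)\widehat P(\omega_l)$, where $\omega_l=2\pi l/n_1$. We work in this representation.

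First suppose $\gamma:=1-M/(n_1n_2)>2000/r$. Put $s=\lfloor\gamma n_1/4\rfloor\ge\gamma n_1/8$ and $D=n_1-2s+2$. Then $Dn_2>M+2s-2$, so $P$ exists.

Divide the circle into $s$ equal arcs, each containing at most $2n_1/s$ grid points. Choose the arc whose block of rows $\widehat P(\omega_l)$ has the largest nuclear norm $z$, and let $\omega_*$ be its center. Then $\|H\|_*\ge0.4z$. The arcs more than $30$ steps away contribute nuclear norm at most $2z\sum_{a>30}a^{-2}\le z/15$. The other arcs contain at most $122n_1/s\le r/2$ rows, as required.

Next suppose $M<cn_1n_2$. If $M<n_2$, the kernel contains a matrix with one nonzero row, so assume $M\ge n_2$. Put $D=\lceil N/n_2\rceil+1\le4cn_1$ and $s=\lfloor n_1/4\rfloor$. Again $P$ exists.

Normalize $\max\|\widehat P\|=\|\widehat P(\omega_*)\|=1$. Bernstein's inequality gives
$$\|\widehat P(\omega_*+\omega)-\widehat P(\omega_*)\|\le\min\{2,D|\omega|\}\le\sqrt{2D|\omega|}.$$
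The rank one matrix with rows $\widehat u(\omega_l)\widehat P(\omega_*)$ has norm at least $0.4$. Summing row norms shows that it differs from $H$ by $\mathcal O(\sqrt{D/n_1})=\mathcal O(\sqrt c)$ in nuclear norm. A small $c$ finishes (a).

(b) Here $\nu\le1$ and $\nu n_1\ge r/c$. Put $\theta=\nu/2$, $\ell=\lfloor n_1/4\rfloor$ and $d=n_1-2\ell$. Let $g$ be the real Dolph–Chebyshev filter of length $2\ell+1$, with
$$|\widehat g(\omega)|=\big|\mathrm{Ch}_{2\ell}\big(\cos(\omega/2)/\cos(\theta/2)\big)\big|,$$
where $\mathrm{Ch}_{2\ell}$ is the Chebyshev polynomial. Then $|\widehat g|\le1$ for $\theta\le|\omega|\le\pi$. On $[0,\theta/2]$ the argument is at least $\cosh(\theta/4)$, so $|\widehat g|\ge\frac12e^{\ell\theta/2}$ there.

For small $c$, this interval contains $r$ points of a $d$-point grid. By Proposition 2(a), there is an $r$-dimensional space $\mathcal U\subset\mathbb R^d$ on which $\|g*u\|\ge\frac14e^{\ell\theta/2}\|u\|$.

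The matrices $X'$ with columns in $\mathcal U$ form a space of dimension $rn_2$. The sequence $y'=\mathcal A_d(X')$ has length $M+2\ell\le2M$. Requiring its discrete Fourier transform to vanish at all frequencies in $(-\theta,\theta)$ imposes at most $2M\theta/\pi+1<rn_2$ real conditions. Choose a solution $X'\neq0$ and put $X=g*X'$.

By (2), $\mathcal A(X)$ is part of the cyclic convolution of $g$ and $y'$, so $\|\mathcal A(X)\|\le\|y'\|$. Every entry of $y'$ is a measurement of $X'$ padded with zero rows either above or below. Hence $\|y'\|\le\sqrt2\beta\|X'\|_F$, and
$$\|\mathcal A(X)\|\le4\sqrt2\,\beta e^{-\ell\theta/2}\|X\|_F .$$
Rescale $X$ so that the right side equals $\beta$. Proposition 2(b) with $\mu=c\nu$ then gives the claim for small $c$. ∎

**Remark.** At noise level $\eta$, the observation $y=0$ is consistent with both matrices $\pm\eta X/\beta$. So any decoder that discards only a fraction $c\nu/2$ of the frequencies has worst case error at least $e^{c\nu n_1/2}\eta/\beta$. Under (4), padding as above gives $\beta^2\le2+j=\mathcal O(\nu n_1)$. Thus, for $n_1\le n_2$ and $M\ll n_1n_2$, both the size of $\Omega$ and the exponent in Theorem 1 are optimal up to constants. Part (b) also rules out the usual RIP in this range.

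## V. Conclusion

Random piecewise Toeplitz operators permit polynomial time recovery of all rank $r$ matrices with $\mathcal O(r(n_1+n_2))$ measurements and as many words of memory. The structure costs no extra factor $r$ in measurements. Its actual costs are a small set of frequencies at which noise is amplified, and the loss of nuclear norm minimization as a uniform decoder. The constants here are large and have not been optimized, and no claim is made about numerical performance at small sizes.

## VI. Appendix

*Condition 1 ($W$).* Each entry $w$ of $W$ has mean zero and variance one, and $\Pr(|w|>u)\le2e^{-u^2/\kappa^2}$ for $u>0$. Any $M$ of the entries are independent.

**Proposition 6 (Averaged RIP of Random Generators).** *Assume Condition 1. Let $1\le k\le n_2$ and $1\le j\le D\le N$ be integers, and put $m=N-D+1$ and $p=2k(D+n_2)$. There is a constant $C_\kappa$ such that, if $M\ge2p$ and $m\ge C_\kappa pD/j$, then $\mathcal L=\sqrt{M/m}\,\mathcal A_D$ satisfies*
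$$\Pr\{\delta_{k,j}(\mathcal L)>1/4\}\le e^{-p}.$$

*Proof.* Write $\delta=\delta_{k,j}(\mathcal L)$. For any $V\in\mathbb R^{n_2\times k}$, let $\mathcal T_V$ be the symmetric operator on $\mathbb R^{D\times k}$ with quadratic form $\|\mathcal L(ZV^T)\|^2-\|ZV^T\|_F^2$. For a random matrix $A$, write $[A]_p=(\mathbb E\|A\|_{(j)}^p)^{1/p}$.

(1) *Reduction to one row space.* Every contraction $V$ is a matrix with orthonormal columns times a $k\times k$ contraction. Hence $\|\mathcal T_V\|_{(j)}\le j\delta$ for all contractions.

Let $V,V'$ be contractions with $\|V-V'\|\le1/8$, and put $A=8(V-V')$ and $A'=(V+V')/2$. Polarization gives
$$\mathcal T_V-\mathcal T_{V'}=\tfrac14\big(\mathcal T_{(A+A')/2}-\mathcal T_{(A-A')/2}\big),$$
whose Ky Fan norm is at most $j\delta/2$. So $j\delta$ is at most twice the maximum of $\|\mathcal T_{V'}\|_{(j)}$ over a $1/8$-net of the contractions. Such a net exists with at most $17^{kn_2}\le17^{p/2}$ points. Therefore
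$$\|\delta\|_{L^p}\le\frac9j\max_{V^TV=I}[\mathcal T_V]_p. \tag{11}$$
From now on, fix $V$ with orthonormal columns.

(2) *Reduction to full independence.* For a symmetric matrix $A$ of order $Dk$, consider
$$\varphi(A)=\sum_\zeta\Big(\sum_i\zeta_i\lambda_i(A)\Big)^p,$$
summed over all $\zeta\in\{0,\pm1\}^{Dk}$ with exactly $j$ nonzero entries. This is a symmetric polynomial of degree $p$ in the eigenvalues, hence a polynomial of degree $p$ in the entries of $A$. Since $p$ is even,
$$\|A\|_{(j)}^p\le\varphi(A)\le3^{Dk}\|A\|_{(j)}^p .$$
Now $\varphi(\mathcal T_V)$ has degree at most $2p\le M$ in $W$. Its expectation is thus the same as for fully independent entries with the same marginals. We may assume full independence at the cost of a factor $3^{Dk/p}\le2$.

(3) *Reduction to Gaussian entries.* List the scalar entries of $W$ as $x_a$. Since $\mathbb E\mathcal L^*\mathcal L=I$,
$$\mathcal T_V(x)=\sum_{a\ne b}x_ax_bA_{ab}+\sum_a(x_a^2-1)A_{aa}$$
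for deterministic matrices $A_{ab}=A_{ba}$. We use two standard inequalities, valid for any norm.

- Decoupling [19, Theorem 8.11] gives $[\sum_{a\ne b}x_ax_bA_{ab}]_p\le4[\sum_{a,b}x_ax'_bA_{ab}]_p$, where $x'$ is an independent copy of $x$.
- Symmetrization and contraction [20, Lemmas 6.3 and 4.6] give $[\sum\alpha_aA_a]_p\le2b^2[\sum\zeta_aA_a]_p$. Here the $\alpha_a$ are independent and centered, the $\zeta_a$ are independent and symmetric, $b\ge1$, and $\Pr(|\alpha_a|>u)\le b\Pr(b|\zeta_a|>u)$ for all $u>0$.

Let $g,g'$ be independent standard Gaussian vectors, and put $J=\sum_{a,b}g_ag'_bA_{ab}$. Decoupling and two conditional applications of contraction bound the off-diagonal part by $\mathcal O_\kappa([J]_p)$.

Contraction bounds the diagonal part by $\mathcal O_\kappa([\sum_ag_ag'_aA_{aa}]_p)$, since $x_a^2-1$ has an exponential upper tail bound and $|g_ag_a'|$ has an exponential lower tail bound. The last sum is the average of $J$ over the simultaneous sign changes $(g_a,g_a')\mapsto\pm(g_a,g_a')$. Its norm is therefore at most $[J]_p$.

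Finally,
$$J=\tfrac12\Big(\mathcal T_V\big(\tfrac{g+g'}{\sqrt2}\big)-\mathcal T_V\big(\tfrac{g-g'}{\sqrt2}\big)\Big).$$
Thus $[\mathcal T_V(x)]_p=\mathcal O_\kappa([\mathcal T_V(g)]_p)$, and we may assume that $W$ is Gaussian.

(4) *A nearby near isometry.* The $m\times Dk$ matrix $B=\mathcal L_V$ is generated by $U=WV$, an $N\times k$ standard Gaussian matrix. Fix $0<\epsilon\le10^{-3}$. Constants in $\mathcal O_\epsilon$ depend only on $\epsilon$. Since $pD/j\ge kD$, we may assume that $m/(kD)$ is large in terms of $\epsilon$.

Complete $B$ to a cyclic convolution $\mathcal C$ of length $N$ by adding $D-1$ rows. These rows have expected squared Frobenius norm at most $kD^2/m$. After a unitary Fourier transform of the output,
$$(\mathcal CZ)_l=m^{-1/2}\,c_l\cdot\widehat Z(\omega_l),\qquad\omega_l=\frac{2\pi l}N,\qquad c_l=N^{-1/2}\widehat U(\omega_l).$$
The product is bilinear. We allow complex $Z$, which does not change the singular values.

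Partition $\{0,\dots,N-1\}$ into intervals $\mathcal I$ with sizes between $\epsilon N/D$ and $4\epsilon N/D$. There are at most $D/\epsilon$ of them. Let $C_{\mathcal I}$ have rows $c_l$, $l\in\mathcal I$.

For a unit vector $z\in\mathbb C^k$, the function $\|C_{\mathcal I}z\|$ is $1$-Lipschitz in $U$ and has second moment $|\mathcal I|$. Apply Gaussian concentration on a $1/4$-net of the sphere with at most $9^{2k}$ points. With probability at least $1-2e^{-u^2/2}$, all singular values of $C_{\mathcal I}$ are then within $\mathcal O(\sqrt k+u)$ of $\sqrt{|\mathcal I|}$.

Let $C'_{\mathcal I}$ be obtained by clipping these singular values to $(1\pm\epsilon)\sqrt{|\mathcal I|}$. Since $\epsilon\sqrt{|\mathcal I|}$ is a large multiple of $\sqrt k$, we have $\mathbb E\|C_{\mathcal I}-C'_{\mathcal I}\|_F^2=\mathcal O(k)$. The operator $\mathcal C'$ built from the new rows $c'_l$ satisfies
$$\mathbb E\|\mathcal C-\mathcal C'\|_F^2=\frac Dm\sum_{\mathcal I}\mathbb E\|C_{\mathcal I}-C'_{\mathcal I}\|_F^2=\mathcal O_\epsilon(kD^2/m). \tag{12}$$

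We claim that all singular values of $\mathcal C'$ lie in $1\pm60\epsilon$. For $l'\in\mathcal I$, put
$$\alpha_{l'}=\Big(\frac1{|\mathcal I|}\sum_{l\in\mathcal I}|c'_l\cdot\widehat Z(\omega_l)|^2\Big)^{1/2}.$$
Frequencies in $\mathcal I$ differ by at most $8\pi\epsilon/D$. Taylor expansion at $\omega_{l'}$ gives
$$\big|\alpha_{l'}-\|\widehat Z(\omega_{l'})\|\big|\le\epsilon\|\widehat Z(\omega_{l'})\|+2\sum_{a\ge1}\frac{(8\pi\epsilon/D)^a}{a!}\|\widehat Z^{(a)}(\omega_{l'})\| .$$
Take the root mean square over all $N$ values of $l'$. By Parseval's identity, that of $\|\widehat Z^{(a)}\|$ is at most $D^a\|Z\|_F$. Hence
$$\big|\sqrt{m/N}\,\|\mathcal C'Z\|-\|Z\|_F\big|\le\big(\epsilon+2(e^{8\pi\epsilon}-1)\big)\|Z\|_F .$$
Since $1\le N/m\le1+\epsilon$, the claim follows.

(5) *Concentration.* Put $\epsilon'=60\epsilon$ and
$$\rho(B)^2=\sum_{i=1}^{Dk}\big(|\sigma_i(B)-1|-\epsilon'\big)_+^2 .$$
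By Mirsky's inequality for singular values, $\rho$ is $1$-Lipschitz in Frobenius norm. It is unchanged by adding zero rows, and $\rho(\mathcal C')=0$. The bound on the added rows and (12) therefore give $\mathbb E\rho(B)^2=\mathcal O_\epsilon(kD^2/m)$.

Each entry of $U$ occurs at most $D$ times in $B$, so $\rho(B)$ is $\sqrt{D/m}$-Lipschitz in $U$. Gaussian concentration and $kD\le p$ yield
$$\|\rho(B)^2\|_{L^p}=\mathcal O_\epsilon(pD/m).$$

For $\sigma\ge0$ we have $|\sigma^2-1|\le4\epsilon'+2(|\sigma-1|-\epsilon')_+^2/\epsilon'$. Summing over the $j$ largest deviations gives
$$\frac1j[\mathcal T_V]_p\le4\epsilon'+\mathcal O_\epsilon\Big(\frac{pD}{mj}\Big)\le5\epsilon',$$
provided that $mj/(pD)$ is large in terms of $\epsilon$.

By (11) and steps (2) and (3), the original generator satisfies $\|\delta\|_{L^p}=\mathcal O_\kappa(\epsilon)$. Choose $\epsilon$ so that this is at most $1/(4e)$, and then choose $C_\kappa$. Markov's inequality completes the proof. ∎
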